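# A Sliding-Tile Proof of the Completeness of Moving-Target Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real-time search agent revises its distance estimates as it moves. Shimbo and Ishida proved that Moving-Target Search (MTS) catches a slower target even if these estimates are inadmissible and are allowed to decrease. In this paper we give (1) a two-paragraph proof of their theorem, which reads the table of estimates as a sliding-tile puzzle and applies the pigeonhole principle, and (2) a short proof of their convergence theorem for LRTA\*, which sums nothing over trials and extends to inadmissible heuristics.

## 1 INTRODUCTION

Real-time search [7] acts before it has a full plan. The agent inspects its neighborhood, revises one estimate, and takes a step. Two guarantees are asked of such a method. It should reach the goal (*completeness*), and its behavior should settle when the task is repeated (*convergence*).

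These guarantees are usually derived from the fact that the estimates only increase and cannot do so forever. Shimbo and Ishida [8] showed that monotonicity is unnecessary. Their main theorem states that MTS [4, 5] is complete for any initial heuristic function, under update rules that may lower the estimates. They also proved that Learning Real-Time A\* (LRTA\*) converges under admissible but inconsistent heuristics. Both proofs follow a potential function through time.

Our starting point is that an estimate changes irregularly only if one watches a fixed cell of the table. Each update takes a number from the cell being entered to the cell being left, and changes it by exactly one. We therefore follow the numbers as they travel. Section 3 obtains completeness in this way, and Section 4 treats convergence. No outside result is used in either. Table 1 compares the arguments with those of [8].

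**Table 1.** Ingredients of the proofs

| | Shimbo and Ishida [8] | This paper |
|---|---|---|
| Speed advantage | Odd and even times, skip set and its indicator | Difference of two move counts |
| Progress of MTS | Potential, with recurrences for three kinds of turn, summed by parity | Pigeonhole on tiles |
| Upper bound | Two inequalities, then a bound on the potential | The same two inequalities |
| Convergence of LRTA\* | Cost identity summed over trials | Induction on level sets |

## 2 PRELIMINARIES

### 2.1 State space and heuristics

The state space is a finite, connected, simple, undirected graph with state set $X$ and unit edge costs. Let $h^\star(x,y)$ be the distance from $x$ to $y$. The algorithm keeps a table of real *estimates* $h(x,y)$, $(x,y)\in X^2$, initialized by a heuristic function $h_0$.

We call $h(x,y)-h^\star(x,y)$ the *error* of an estimate. A heuristic function is *admissible* if none of its errors is positive. In Section 3, $h_0$ is an arbitrary real function. It is automatically bounded, since $X$ is finite.

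### 2.2 The MTS problem

A *problem solver* at state $x$ pursues a *target* at state $y$, and the run ends when $x=y$. A move takes one agent to an adjacent state. In the model of [8], the agents take turns, starting with the target. The problem solver always moves. The target may skip its turn, and in an endless run it does so infinitely often.

**Definition 1** The *lead* is the number of moves made so far by the problem solver, minus the number made by the target.

After each turn of the problem solver, the lead equals the number of skips so far. Thus *in an endless run the lead takes arbitrarily large values*. We use nothing else about the order of moves.

## 3 COMPLETENESS OF MTS BY SLIDING TILES

### 3.1 The MTS algorithm

Figure 1 shows the algorithm analyzed in [8]. Ties may be broken in any manner, and a skipped turn changes nothing.

> Set $h\leftarrow h_0$. While $x\ne y$, process each move as follows.
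>
> (a) *The problem solver moves.* Choose a neighbor $x'$ of $x$ that minimizes $h(x',y)$. Set
> $$h(x,y)\leftarrow h(x',y)+1, \tag{1}$$
> and then $x\leftarrow x'$.
>
> (b) *The target moves* to a neighbor $y'$ of $y$. Set
> $$h(x,y)\leftarrow h(x,y')-1, \tag{2}$$
> and then $y\leftarrow y'$.

**Figure 1.** The MTS algorithm

### 3.2 Completeness proof

Figure 2 illustrates the idea on three cells of the table. The cell of the current pair $(x,y)$ is drawn blank.

$$
\boxed{\phantom{0}}\,\boxed{5}\,\boxed{3}
\quad\xrightarrow{\ \text{problem solver}\ }\quad
\boxed{6}\,\boxed{\phantom{0}}\,\boxed{3}
\quad\xrightarrow{\ \text{target}\ }\quad
\boxed{6}\,\boxed{2}\,\boxed{\phantom{0}}
$$

**Figure 2.** Each move slides one tile and changes its number by one

**Theorem 1** *For every initial heuristic function $h_0$, MTS catches the target after finitely many moves.*

**Proof** Regard $X^2$ as the board of a sliding-tile puzzle. The current pair is the blank, and every other cell $w$ holds a tile showing the number $h(w)$. When the current pair changes from $w$ to $w'$, slide the tile at $w'$ into $w$. By (1) and (2), this tile gains one if the problem solver moved and loses one if the target moved. No other tile is affected. The lead is therefore the total net gain of the tiles. There are finitely many tiles, so in an endless run one of them shows arbitrarily large numbers.

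This is impossible, because no update raises the largest error in the table. If the problem solver moves, let $z$ be the state after $x$ on a shortest path to $y$. By the choice of $x'$, the new error at $(x,y)$ is
$$h(x',y)+1-h^\star(x,y)\;\le\; h(z,y)-h^\star(z,y). \tag{3}$$
If the target moves, then $h^\star(x,y')\le h^\star(x,y)+1$, so the new error is
$$h(x,y')-1-h^\star(x,y)\;\le\; h(x,y')-h^\star(x,y'). \tag{4}$$
In both cases, the right side is an error that was already in the table. □

**Remark 1** The original rules of Ishida and Korf [4, 5] keep the old estimate whenever (1) or (2) would lower it. The proof covers these rules too. The sliding tile changes by *at least* $+1$ or $-1$, respectively, so the total net gain is at least the lead. Keeping an old estimate creates no new error.

**Remark 2** The proof is quantitative. Let $D$ be the diameter of the graph, $e$ the largest initial error, and $m=\min h_0$. Each tile starts at $m$ or above and never exceeds $D+e$. Hence the lead never exceeds $(|X|^2-1)(D+e-m)$, however the moves are interleaved.

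## 4 CONVERGENCE OF LRTA\* BY LEVEL SETS

### 4.1 The LRTA\* algorithm

When the target stays at a fixed goal $y$, Figure 1 becomes LRTA\*. We drop the argument $y$, so that the update reads
$$h(x)\leftarrow 1+\min\{h(z)\mid z\text{ is adjacent to }x\}. \tag{5}$$
A *trial* is a run from some start state to $y$, and it is finite by Theorem 1. We consider an infinite sequence of trials, each beginning with the table left by the previous one. The start states may vary.

As usual, we take $h_0(y)=0$.¹ This entry is never updated. Let $e$ and $m$ be as in Remark 2, so that $e=0$ exactly when $h_0$ is admissible. By (5) the smallest estimate never falls, and by (3) the largest error never rises. Throughout all trials, therefore,
$$m\le h(x)\le h^\star(x)+e. \tag{6}$$

¹ This convention is implicit in Lemma 5 of [8], and convergence to optimal paths needs it. On the five-cycle $s,a,y,c,b$, the estimates $0,1,-3,-2,-1$ satisfy $h_0\le h^\star$, yet every trial from $s$ takes the longer route $s,b,c,y$.

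### 4.2 Convergence proof

We first show that the table settles from its low values upward.

**Lemma 1** *For every real $k$, the set $S_k=\{x\mid h(x)\le k\}$ changes only finitely often.*

**Proof** For $k<m$ the set is always empty, so it suffices to pass from $k-1$ to $k$. Wait until $S_{k-1}$ has stopped changing. By (5), a state belongs to $S_k$ after its update iff it has a neighbor in $S_{k-1}$. This condition is now fixed, so each state enters or leaves $S_k$ at most once more. □

The convergence theorem of [8] is contained in the case $e=0$ of the following.

**Theorem 2** *After finitely many trials the estimates stop changing, and every later trial from a state $s$ takes at most $h^\star(s)+e$ moves. If $h_0$ is admissible, these trials are optimal, and $h=h^\star$ at every state they visit.*

**Proof** Every estimate differs from some initial estimate by an integer, so by (6) only finitely many values $k$ ever occur. The corresponding sets $S_k$ determine $h$. By Lemma 1, $h$ therefore stops changing.

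From then on, each move from $x$ to $x'$ satisfies $h(x)=h(x')+1$. Since $h(y)=0$, a trial that is at $x$ has exactly $h(x)$ moves left. With (6), this gives $h^\star(x)\le h(x)\le h^\star(x)+e$ at every visited state, and all the claims follow. □

For inadmissible heuristics, optimality can fail. Adding $3$ to every estimate in footnote 1 gives $h_0(y)=0$ and leaves the route unchanged.

## 5 RELATED WORK

**Moving-Target Search** Ishida and Korf [4, 5] proved completeness for admissible, nondecreasing estimates, using a potential called the heuristic disparity. Kagan and Ben-Gal [6] proved termination for a variant with informational distances.

The closest work is [8], which contains the only earlier proof of Theorem 1 in this generality that we know. We owe it two things. Inequalities (3) and (4) are the calculation in its Lemma 1, which extends the admissibility argument of [5, 7]. Also, the numbers on our tiles add up to its potential $H_t$, so the tiles express the same conservation law as its Lemma 2.

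What we add is the observation that this law holds *for each tile separately*, where it is just the update rule. Nothing then has to be derived by cancellation or summed over time, and the bookkeeping of parities and skips disappears. We have not seen this formulation elsewhere.

**LRTA\*** Convergence is due to Korf [7]. Barto *et al.* [1] obtained it without consistency, through the theory of asynchronous dynamic programming [2]. Shimbo and Ishida [9] later studied convergence to suboptimal paths under weighted heuristics. The remark that only finitely many values occur is standard; Hernández and Baier [3], for example, combine it with increasing estimates.

Lemma 1 takes the place of that monotonicity. It adapts the familiar level-by-level analysis of asynchronous shortest-path iteration (cf. [2]). The case $e>0$ of Theorem 2 answers, in the unit-cost model, the question about inadmissible and possibly decreasing estimates raised at the end of [8]. Given its closeness to that classical theory, we claim no priority for the statement.

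## 6 CONCLUSION

We have reproved both theorems of [8] at full strength. (1) MTS is complete because an endless chase would drive the number on some tile arbitrarily high, while the largest error cannot grow. The same proof covers the original update rules and any order of moves with unbounded lead. (2) LRTA\* converges because the level sets of its table settle one after another. Admissibility is needed only to conclude that the final paths are optimal.
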